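# Necessary and sufficient conditions for weak convergence of the simultaneous Bregman projection method in infinite-dimensional $p$-uniformly convex and uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simultaneous Bregman projection scheme of Che, Li and Tan for the mixed split equality problem. The spaces $E_1,E_2$ are $p$-uniformly convex and uniformly smooth. The mappings are left Bregman strongly nonexpansive, and their asymptotic fixed points are fixed points. The step sizes $\gamma_n$ stay asymptotically below the usual bound. When $E_1$ and $E_2$ are infinite-dimensional, we prove that the scheme converges weakly to a solution of every consistent problem if and only if $\sum\gamma_n=\infty$, the relaxation parameters satisfy $\sum(1-\alpha_n)=\infty$, and both duality mappings $J^p$ are weakly sequentially continuous. Sufficiency holds in any dimension and needs no relation between the two parameter sequences. Necessity shows that the scheme can fail even in Hilbert spaces when $p>2$. We also give a condition on the parameters under which the residual tends to zero in norm, and show that it is necessary in $\ell_p$.

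**Keywords:** Split equality problem, Bregman projection, left Bregman strongly nonexpansive mapping, weak convergence, duality mapping.

**2020 MSC:** 47H09, 47J25, 46B20.

## 1. Introduction

The split equality problem of Moudafi [10] asks for

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By, \tag{1.1}$$

where $C,Q$ are closed convex subsets of Hilbert spaces and $A,B$ are bounded linear operators. Moudafi and Al-Shemas [11] replaced the two sets by fixed point sets and proved weak convergence of a method that updates both variables simultaneously.

Che, Li and Tan [2] carried this method to Banach spaces. Let $p\ge2$ and $1/p+1/q=1$. Let $E_1,E_2$ be $p$-uniformly convex and uniformly smooth, let $A:E_1\to E_3$ and $B:E_2\to E_3$, and let $T:C\to C$ and $U:Q\to Q$ be left Bregman strongly nonexpansive. The mixed split equality problem is to find a point of

$$\Omega=\{(x,y)\in F(T)\times F(U):Ax=By\}. \tag{1.2}$$

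The scheme of [2] is

$$
\begin{cases}
u_n=\Pi_CJ^{-1}(Jx_n-\gamma_nA^*j_n),\\
x_{n+1}=J^{-1}(\alpha_nJu_n+(1-\alpha_n)JTu_n),\\
v_n=\Pi_QJ^{-1}(Jy_n+\gamma_nB^*j_n),\\
y_{n+1}=J^{-1}(\alpha_nJv_n+(1-\alpha_n)JUv_n).
\end{cases}\tag{1.3}
$$

Here $J=J^p$ is the duality mapping of the relevant space, $j_n\in J^p_{E_3}(Ax_n-By_n)$, and $\Pi$ is the Bregman projection.

Theorem 3.1 of [2] asserts weak convergence to a point of $\Omega$, asymptotic regularity, and $\|Ax_n-By_n\|\to0$. It assumes that $E_3$ is also $p$-uniformly convex and uniformly smooth, and that the $\gamma_n$ are small enough and bounded away from zero. Its proof uses two further hypotheses that are missing from the statement: $\limsup\alpha_n<1$, and weak sequential continuity of the duality mappings.

Weak continuity is a familiar sufficient condition in this subject; see Reich [14] and Schöpfer, Schuster and Louis [15]. Later work has mostly changed the iteration. Examples are step sizes that avoid operator norms in Hilbert spaces [17], weakly convergent inertial methods for related split problems in Banach spaces [13], and strongly convergent Halpern-type methods [7]. Those results do not say when (1.3) itself converges. We answer this question for infinite-dimensional $E_1,E_2$.

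Put $M(x,y)=Ax-By$ on $E_1\oplus_pE_2$. We allow any Banach space $E_3$, any $\alpha_n\in[0,1]$, and any bounded sequence $\gamma_n\ge0$ with

$$C_q\|M\|^q\limsup_{n\to\infty}\gamma_n^{q-1}<q, \tag{1.4}$$

where $C_q$ is the constant in (2.1). Since $\|M\|^q\le\|A\|^q+\|B\|^q$, the upper bound in [2] implies (1.4). The decisive condition on the parameters is

$$\sum_n\gamma_n=\infty\qquad\text{and}\qquad\sum_n(1-\alpha_n)=\infty. \tag{1.5}$$

For consistent problems satisfying (1.4), with $F(T)=\widehat F(T)$ and $F(U)=\widehat F(U)$, we prove the following.

1. If both duality mappings are weakly sequentially continuous, then (1.5) gives weak convergence (Theorem 3.1). The two series may diverge at unrelated speeds, and their terms may have disjoint supports. This contains the corrected theorem of [2].
2. If $E_1,E_2$ are infinite-dimensional and $E_3\ne\{0\}$, then all these conditions are necessary for convergence on every problem (Theorems 3.2 and 3.3). In particular, the theorem of [2] is false as printed, already for $E_1=E_2=\ell_2$, $E_3=\mathbb R$ and any $p>2$.
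3. The residual tends to zero in norm if $\sum\gamma_n=\infty$ and
$$\sup\Big\{\sum_{n\in I}(1-\alpha_n):\ I\text{ a finite interval of indices},\ \sum_{n\in I}\gamma_n\le1\Big\}<\infty. \tag{1.6}$$
No weak continuity is needed here. When all three spaces are $\ell_p$, these two conditions are also necessary for this to hold on every problem (Example 5.1).

The failure in Hilbert space is caused by the coupling, since the uncoupled iteration converges there (Example 5.2). A single scalar equation lets the two variables pass Bregman distance back and forth indefinitely, with finite total loss.

Two ideas come from earlier work. Examining the times at which an iteration switches between operators is a device from the theory of unrestricted products; see Dye and Reich [5] and Dye, Kuczumow, Lin and Reich [4]. We adapt it to Bregman steps whose weights may vanish. Letting an orbit drift slowly along a weakly null curve goes back to Genel and Lindenstrauss [6] and Hundal [8]. To our knowledge, the exchange construction and the resulting characterization are new.

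Section 2 collects the tools, and Section 3 contains the main theorems. Section 4 applies them to classical spaces and to split feasibility. Section 5 gives two examples.

## 2. Preliminaries

All spaces are real. The duality mapping of a Banach space $E$ is

$$J^p_E(x)=\{\xi\in E^*:\langle\xi,x\rangle=\|x\|^p,\ \|\xi\|=\|x\|^{p-1}\}.$$

Let $E$ be $p$-uniformly convex and uniformly smooth. We use the following standard facts [3, 15, 16]. The space $E$ is reflexive, $J=J^p_E$ is a bijection onto $E^*$, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets. The Bregman distance is

$$\Delta(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p .$$

There are constants $C_q,\tau>0$ such that

$$\Delta(x,y)\le \tfrac{C_q}{q}\|Jx-Jy\|^q, \tag{2.1}$$

$$\tau\|x-y\|^p\le\Delta(x,y)\le\langle Jx-Jy,x-y\rangle. \tag{2.2}$$

Inequality (2.1) is Xu's inequality in the $q$-uniformly smooth space $E^*$. We also have

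$$\Delta(x',u)=\Delta(x,u)+\Delta(x',x)+\langle Jx'-Jx,x-u\rangle. \tag{2.3}$$

The function $\xi\mapsto\Delta(J^{-1}\xi,u)$ is convex, with Fréchet derivative $J^{-1}\xi-u$. Hence

$$\Delta(x',u)\le\Delta(x,u)+\langle Jx'-Jx,x'-u\rangle. \tag{2.4}$$

For a nonempty closed convex set $C$, the point $\Pi_Cx$ is the unique minimizer of $\Delta(x,\cdot)$ on $C$, and

$$\Delta(\Pi_Cx,u)\le\Delta(x,u)-\Delta(x,\Pi_Cx)\qquad(u\in C). \tag{2.5}$$

We call $J$ *weakly sequentially continuous* if $x_k\rightharpoonup x$ implies $Jx_k\rightharpoonup Jx$.

**Definition 2.1** ([9, 14]). For $T:C\to C$, let $F(T)$ be the fixed point set. Let $\widehat F(T)$ be the set of weak limits of sequences $x_k\in C$ with $\|x_k-Tx_k\|\to0$. The mapping $T$ is *left Bregman strongly nonexpansive* if $\widehat F(T)\neq\emptyset$ and, for each $w\in\widehat F(T)$:

- $\Delta(Tx,w)\le\Delta(x,w)$ for all $x\in C$;
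- if $\{x_k\}\subset C$ is bounded and $\Delta(x_k,w)-\Delta(Tx_k,w)\to0$, then $\Delta(x_k,Tx_k)\to0$.

From now on, $E_1,E_2$ are $p$-uniformly convex and uniformly smooth, with common constants $C_q,\tau$, and $E_3$ is any Banach space. We fix $\alpha_n\in[0,1]$ and a bounded sequence $\gamma_n\ge0$, and write

$$\lambda_n=1-\alpha_n.$$

A problem is *admissible* if:

- $C,Q$ are nonempty, closed and convex;
- $A,B$ are bounded linear operators satisfying (1.4);
- $T,U$ are left Bregman strongly nonexpansive, with $F(T)=\widehat F(T)$ and $F(U)=\widehat F(U)$;
- $\Omega\ne\emptyset$.

On $Z=E_1\oplus_pE_2$, the mapping $J$ acts componentwise and $\Delta$ is the sum of the two Bregman distances. Thus (2.1)–(2.5) hold in $Z$. With $K=C\times Q$, $S=(T,U)$, $z_n=(x_n,y_n)$ and $w_n=(u_n,v_n)$, scheme (1.3) becomes

$$Jt_n=Jz_n-\gamma_nM^*j_n,\qquad w_n=\Pi_Kt_n,\qquad Jz_{n+1}=Jw_n+\lambda_n(JSw_n-Jw_n). \tag{2.6}$$

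The first lemma is the usual descent estimate, as in [2, 15].

**Lemma 2.2.** *For every $u\in\ker M$,*

$$\Delta(t_n,u)\le\Delta(z_n,u)-\gamma_n\Big(1-\tfrac{C_q}{q}\gamma_n^{q-1}\|M\|^q\Big)\|Mz_n\|^p.$$

*Proof.* By (2.3), $\Delta(t_n,u)=\Delta(z_n,u)+\Delta(t_n,z_n)-\gamma_n\|Mz_n\|^p$. Apply (2.1) and $\|j_n\|^q=\|Mz_n\|^p$. $\square$

The next two lemmas let us build a mapping with a prescribed orbit. In both, $E$ is $p$-uniformly convex and uniformly smooth.

**Lemma 2.3.** *Let $L\subset E$ be nonempty, closed and convex. Let $\{u_n\}$ be a bounded sequence of distinct points whose weak cluster points lie in $L$. Suppose that $\|u_n'-u_n\|\to0$ and*

$$\Delta(u_n',w)<\Delta(u_n,w)\qquad\text{for all }n\text{ and all }w\in L.$$

*Set $Tu_n=u_n'$, and set $Tx=\Pi_Lx$ at all other points of $E$. Then $T$ is left Bregman strongly nonexpansive and $F(T)=\widehat F(T)=L$.*

*Proof.* The strict inequality gives $u_n\notin L$ and $u_n'\ne u_n$, so $F(T)=L$. Together with (2.5), it also gives $\Delta(Tx,w)\le\Delta(x,w)$ for $w\in L$.

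It suffices to check the two sequential properties separately for sequences outside $\{u_n\}$ and for sequences $\{u_{n_k}\}$. In the first case they follow from (2.5) and the weak closedness of $L$.

In the second case, either of the conditions

$$\|u_{n_k}-u'_{n_k}\|\to0,\qquad \Delta(u_{n_k},w)-\Delta(u'_{n_k},w)\to0$$

forces $n_k\to\infty$, because both quantities are positive for each fixed index. Then every weak cluster point of $\{u_{n_k}\}$ lies in $L$, and $\Delta(u_{n_k},u'_{n_k})\to0$ by (2.2). $\square$

**Lemma 2.4.** *Let $I$ be a compact interval and $a\in E$. Let $\xi:I\to E^*$ be $C^1$ and $x:I\to E$ be continuous, with $\langle\xi'(s),x(s)-a\rangle<0$ on $I$. Given $\varepsilon>0$, every sufficiently small $\delta>0$ has the following property. If $s<s'$ lie in $I$, $0<\lambda\le1$, $s'-s\le\delta\lambda$ and $\|u-x(s)\|\le\delta$, then*

$$u'=J^{-1}\big(Ju+\lambda^{-1}(\xi(s')-\xi(s))\big)$$

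*satisfies $\|u'-u\|\le\varepsilon$ and $\Delta(u',a)<\Delta(u,a)$.*

*Proof.* We have $\|Ju'-Ju\|\le\delta\max_I\|\xi'\|$. As $\delta\to0$, the quantities

$$u'-u,\qquad u'-x(s),\qquad \frac{\xi(s')-\xi(s)}{s'-s}-\xi'(s)$$

therefore tend to zero, uniformly over all permitted choices. By compactness of $I$, we get $\langle Ju'-Ju,u'-a\rangle<0$ for small $\delta$. Now use (2.4). $\square$

## 3. The simultaneous Bregman projection scheme for problem (1.2)

We begin with the convergence theorem.

**Theorem 3.1.** *Consider an admissible problem, and let $(x_n,y_n)$ be generated by (1.3) from any starting point.*

1. *The sequence is bounded, $\|x_{n+1}-x_n\|\to0$ and $\|y_{n+1}-y_n\|\to0$.*
2. *If $\sum\gamma_n=\infty$ and (1.6) holds, then $\|Ax_n-By_n\|\to0$.*
3. *If (1.5) holds, then at least one weak cluster point lies in $\Omega$.*
4. *If (1.5) holds and $J^p_{E_1},J^p_{E_2}$ are weakly sequentially continuous, then $(x_n,y_n)$ converges weakly to a point of $\Omega$.*

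The hypotheses of part 2 hold automatically when $\inf\gamma_n>0$.

*Proof.* **Step 1: descent.** By (1.4), after discarding finitely many terms we may assume that the bracket in Lemma 2.2 is at least some $\theta>0$. For $z^*\in\Omega$, put

$$d_n=\Delta(w_n,z^*)-\Delta(Sw_n,z^*)\ge0.$$

Lemma 2.2, (2.5) and convexity in the dual variable give

$$\Delta(z_{n+1},z^*)\le\Delta(z_n,z^*)-\theta\gamma_n\|Mz_n\|^p-\Delta(t_n,w_n)-\lambda_nd_n. \tag{3.1}$$

So $\lim\Delta(z_n,z^*)$ exists for every $z^*\in\Omega$, and the three subtracted terms are summable. The Bregman distances from $t_n,w_n,Sw_n$ to $z^*$ are at most $\Delta(z_n,z^*)$. Hence these three sequences and $\{z_n\}$ are bounded.

**Step 2: two time scales.** Put

$$c_{1,n}=\gamma_n,\qquad c_{2,n}=\lambda_n,\qquad \rho_{1,n}=\|Mz_n\|^{p-1},\qquad \rho_{2,n}=\|JSw_n-Jw_n\|.$$

All four sequences are bounded. For every $\varepsilon>0$,

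$$\sum_{n:\ \rho_{i,n}>\varepsilon}c_{i,n}<\infty\qquad(i=1,2). \tag{3.2}$$

For $i=1$, this follows directly from (3.1). For $i=2$, suppose that $d_{n_k}\to0$ along some sequence of indices. Definition 2.1, (2.2) and uniform continuity of $J$ give $\rho_{2,n_k}\to0$. Thus $d_n$ is bounded away from zero on $\{n:\rho_{2,n}>\varepsilon\}$, and (3.1) applies again.

For an interval $I$ of indices, write

$$c_i(I)=\sum_{n\in I}c_{i,n},\qquad \pi_i(I)=\sum_{n\in I}c_{i,n}\rho_{i,n}.$$

Let $I_k=[n_k,m_k)$ with $n_k\to\infty$. By (3.2), the indices with $\rho_{i,n}>\varepsilon$ contribute $o(1)$ to $c_i(I_k)$. Consequently,

$$\sup_kc_i(I_k)<\infty\ \Longrightarrow\ \pi_i(I_k)\to0, \tag{3.3}$$

$$c_i(I_k)\ge1\text{ for all }k\ \Longrightarrow\ \min_{n\in I_k}\rho_{i,n}\to0. \tag{3.4}$$

Applying (3.3) to single indices gives $Jt_n-Jz_n\to0$ and $Jz_{n+1}-Jw_n\to0$. Also $t_n-w_n\to0$ by (3.1). Hence $w_n-z_n\to0$ and $z_{n+1}-z_n\to0$, which proves part 1.

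**Step 3: comparison with points that need not be solutions.** Let $F_1=K\cap\ker M$ and $F_2=F(T)\times F(U)$, so that $\Omega=F_1\cap F_2$. For $u$ in a fixed bounded subset of $K$, (2.4) and (2.5) give a constant $R$ such that

$$\Delta(w_n,u)\le\Delta(z_n,u)+R\gamma_n\rho_{1,n},\qquad \Delta(z_{n+1},u)\le\Delta(w_n,u)+R\lambda_n\rho_{2,n}.$$

The first error term can be dropped if $u\in F_1$, by Lemma 2.2. The second can be dropped if $u\in F_2$, by convexity. Summing gives

$$\Delta(z_l,u)\le\Delta(z_n,u)+R\pi_1([n,l))+R\pi_2([n,l))\qquad(l\ge n), \tag{3.5}$$

*where the term containing $\pi_i$ can be dropped if $u\in F_i$.*

Define the Lipschitz functions

$$D_1(z)=\|Mz\|+\operatorname{dist}(z,K),\qquad D_2(z)=\inf_{w\in K}\big(\|z-w\|+\|w-Sw\|\big).$$

If $z^k\rightharpoonup b$ and $D_i(z^k)\to0$, then $b\in F_i$. For $i=1$ this is weak lower semicontinuity, and for $i=2$ it is the assumption $F=\widehat F$. Since $w_n-z_n\to0$, (3.4) also holds with $D_i(z_n)$ in place of $\rho_{i,n}$.

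Suppose that both $c_1(I_k)$ and $c_2(I_k)$ are bounded. Taking $u=w_{n_k}$ in (3.5) and using (3.3), we obtain $\max_{l\in I_k}\|z_l-z_{n_k}\|\to0$. With (3.4), this proves

$$\sup_k\big(c_1(I_k)+c_2(I_k)\big)<\infty\ \text{ and }\ c_i(I_k)\ge1\text{ for all }k\quad\Longrightarrow\quad D_i(z_{n_k})\to0. \tag{3.6}$$

Let $m_i(n)$ be the least $m$ with $c_i([n,m))\ge1$, when it exists. Under the hypotheses of part 2, both $c_1$ and $c_2$ are bounded on the intervals $[n,m_1(n))$. So (3.6) gives $D_1(z_n)\to0$, which proves part 2.

**Step 4: indices at which both constraints nearly hold.** Assume (1.5). Choose $i(n)\in\{1,2\}$ with $m_{i(n)}(n)\le m_{3-i(n)}(n)$. Applying (3.6) to $[n,m_{i(n)}(n))$ gives

$$D_{i(n)}(z_n)\to0. \tag{3.7}$$

Let $H_n=[n,m_{3-i(n)}(n))$. Then $c_1(H_n)\ge1$, $c_2(H_n)\ge1$, and

$$\sup_nc_{3-i(n)}(H_n)<\infty. \tag{3.8}$$

By (3.4), (3.7) and part 1, there are $\varepsilon_n\to0$ with the following properties:

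- the sets $\{l\in H_n:D_i(z_l)\le\varepsilon_n\}$, $i=1,2$, are both nonempty;
- these two sets cover $H_n$;
- $|D_2(z_{l+1})-D_2(z_l)|\le\varepsilon_n$ for $l\ge n$.

Two nonempty sets covering an interval of integers contain equal or adjacent elements. So there is $l(n)\in H_n$ with

$$D_1(z_{l(n)})\le\varepsilon_n,\qquad D_2(z_{l(n)})\le2\varepsilon_n.$$

Every weak cluster point of $\{z_{l(n)}\}$ lies in $\Omega$. This proves part 3.

**Step 5: weak convergence.** Assume also that $J$ is weakly sequentially continuous, and let $z_{n_k}\rightharpoonup b$. Put $l_k=l(n_k)$. After passing to a subsequence, $i(n_k)=i$ is constant and $z_{l_k}\rightharpoonup\bar z\in\Omega$.

By (3.7), $b\in F_i$. We may therefore drop $\pi_i$ from (3.5) with $u=b$. The remaining error tends to zero by (3.3) and (3.8). Thus

$$\limsup_k\big(\Delta(z_{l_k},b)-\Delta(z_{n_k},b)\big)\le0.$$

By Step 1, $\Delta(z_{l_k},\bar z)-\Delta(z_{n_k},\bar z)\to0$. Subtraction gives

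$$\langle Jb-J\bar z,b-\bar z\rangle=\lim_k\langle Jz_{n_k}-Jz_{l_k},b-\bar z\rangle\le0.$$

By (2.2), $b=\bar z$. Hence every weak cluster point lies in $\Omega$.

Finally, let $b,b'$ be weak cluster points. Since $\Delta(z_n,b)-\Delta(z_n,b')$ converges, so does $\langle Jz_n,b-b'\rangle$. It follows that $\langle Jb-Jb',b-b'\rangle=0$, and so $b=b'$. $\square$

The next theorem shows that no prescribed choice of parameters compensates for a failure of weak continuity.

**Theorem 3.2.** *Suppose that $J^p_{E_1}$ is not weakly sequentially continuous, $\dim E_2=\infty$, $E_3\ne\{0\}$, and (1.5) holds. Then there are an admissible problem and a starting point for which $\{x_n\}$ has two distinct weak cluster points. One can take $C=E_1$, $Q=E_2$, and $A,B$ of rank one.*

*Proof.* We construct a curve in $\ker M$ that has no weak limit, although its Bregman distance to a solution decreases. We then choose $T,U$ so that the iteration follows this curve.

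**Step 1: the linear data.** The hypothesis forces $\dim E_1=\infty$. It also provides a sequence $x^k\rightharpoonup a'$ and a unit vector $e$ such that

$$\langle Jx^k,e\rangle\to\beta\ne\langle Ja',e\rangle.$$

By (2.2), each function $t\mapsto\langle J(x+te),e\rangle$ is an increasing homeomorphism of $\mathbb R$. Let $\Phi(x)$ be the unique point of $x+\mathbb Re$ with $\langle J\Phi(x),e\rangle=\beta$. Again by (2.2),

$$\tau\|\Phi(x)-x\|^{p-1}\le|\langle Jx,e\rangle-\beta|. \tag{3.9}$$

Thus $\Phi$ is bounded on bounded sets. Since $\Phi(\tilde x)=\Phi(\Phi(x)+\tilde x-x)$, (3.9) also shows that $\Phi$ is uniformly continuous on bounded sets. Put

$$a=\Phi(a')\ne a',\qquad L=a+\mathbb Re,\qquad z^*=(a,0).$$

Choose nonzero $g\in E_1^*$ and $h\in E_2^*$ with $\langle g,a\rangle=\langle g,e\rangle=0$. Scale them so that $\psi=(g,-h)$ satisfies

$$\tfrac{C_q}{q}\|\psi\|^q\sup_n\gamma_n^{q-1}\le\tfrac12.$$

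Fix a unit vector $d\in E_3$ and set $Ax=\langle g,x\rangle d$ and $By=\langle h,y\rangle d$. Then (1.4) holds and $M^*j_n\in\mathbb R\psi$. The hyperplane $N=\ker M=\ker\psi$ contains $L\times\{0\}$.

Choose $g_0,h_0$ with $\langle g,g_0\rangle=\langle h,h_0\rangle=1$. Subtracting the norm-null sequence $\langle g,x^k\rangle g_0$, we may assume that $\langle g,x^k\rangle=0$.

**Step 2: a curve in $N$.** For $s\ge0$, let $\sigma(s)=1/(1+s)$. Let $X(s)$ be piecewise affine, with $X(2k)=a$ and $X(2k+1)=x^k$ for $k\ge0$. Define

$$\hat x(s)=\Phi(X(s)+\sigma(s)g_0).$$

This curve is bounded and uniformly continuous. Its weak cluster points as $s\to\infty$ lie in $L$. By (3.9),

$$\hat x(2k)\to a,\qquad \hat x(2k+1)\rightharpoonup a'. \tag{3.10}$$

The space $\ker h$ is reflexive and infinite-dimensional, so it contains unit vectors $b_k\rightharpoonup0$. Choose their signs so that $\langle Jb_k,b_{k+1}\rangle\ge0$. Then, for $0\le t\le1$,

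$$\|(1-t)b_k+tb_{k+1}\|\ge\max\{1-t,2t-1\}\ge\tfrac13.$$

Normalizing these segments gives a continuous curve of unit vectors $b(s)\in\ker h$ with $b(s)\rightharpoonup0$.

Fix $\Lambda_0>\sup_s\Delta(\hat x(s),a)+\|h_0\|^p/q$, and put $\Lambda(s)=\Lambda_0+\sigma(s)$. By convexity and coercivity, there is exactly one $\varrho(s)>0$ for which

$$\hat y(s)=\sigma(s)h_0+\varrho(s)b(s)\quad\text{satisfies}\quad\Delta(\hat x(s),a)+\tfrac1q\|\hat y(s)\|^p=\Lambda(s).$$

The function $\varrho$ is bounded, and uniqueness makes it continuous. The bounded continuous curve $\hat z=(\hat x,\hat y)$ therefore satisfies

$$\langle g,\hat x(s)\rangle=\langle h,\hat y(s)\rangle=\sigma(s),\qquad\Delta(\hat z(s),z^*)=\Lambda(s),\qquad\hat y(s)\rightharpoonup0. \tag{3.11}$$

**Step 3: smoothing in the dual space.** For $\zeta\in Z^*$, let $P\zeta=\Pi_NJ^{-1}\zeta$. This is the unique point of $N$ with $JP\zeta\in\zeta+\mathbb R\psi$. By (2.2),

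$$\tau\|P\zeta-P\tilde\zeta\|^{p-1}\le\|\zeta-\tilde\zeta\|.$$

Define

$$G(\zeta)=\Delta(P\zeta,z^*)=\max_{z\in N}\Big(\langle\zeta,z-z^*\rangle-\tfrac1p\|z\|^p+\tfrac1p\|z^*\|^p\Big).$$

The maximum is attained at $P\zeta$. So $G$ is convex and has the continuous subgradient selection $P\zeta-z^*$. It is therefore $C^1$, with this derivative.

If $\omega\notin\mathbb R\psi$, the convex function $t\mapsto G(Jz^*+t\omega)$ vanishes at $0$ and is positive for $t>0$. Its derivative is thus positive for $t>0$, and it tends to infinity. By the implicit function theorem, the equation

$$G(Jz^*+\vartheta(\omega,s)\omega)=\Lambda(s)$$

defines a positive $C^1$ function $\vartheta$.

Let $Y=e^\perp\times E_2^*$, where $e^\perp\subset E_1^*$ is the annihilator of $e$. The curve $\hat\omega(s)=J\hat z(s)-Jz^*$ lies in $Y\setminus\mathbb R\psi$, and $\vartheta(\hat\omega(s),s)=1$ by (3.11). Its graph is therefore contained in the relatively open set

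$$O=\Big\{(\omega,s)\in(Y\setminus\mathbb R\psi)\times[0,\infty):\ \|P(Jz^*+\vartheta(\omega,s)\omega)-\hat z(s)\|<\frac{\sigma(s)}{\|g\|}\Big\}.$$

Over each compact interval, $O$ contains a tube around this graph. We can thus choose nodes $0=r_0<r_1<\cdots\to\infty$ and points $\omega_i=(\xi_i,\eta_i)\in Y$ close to $\hat\omega(r_i)$ such that

$$[\omega_i,\omega_{i+1}]\times[r_i,r_{i+1}]\subset O.$$

Finite-dimensional subspaces are nowhere dense in $e^\perp$ and in $E_2^*$. So we can also arrange that each of the families $g,\xi_0,\xi_1,\dots$ and $h,\eta_0,\eta_1,\dots$ is linearly independent.

On $[r_i,r_{i+1}]$, let $\omega(s)$ traverse $[\omega_i,\omega_{i+1}]$ injectively, in a $C^1$ manner, with zero derivative at both ends. Put

$$\zeta^0(s)=(\xi^0(s),\eta^0(s))=Jz^*+\vartheta(\omega(s),s)\,\omega(s),\qquad z(s)=(x(s),y(s))=P\zeta^0(s).$$

Then $\zeta^0$ is $C^1$. The definition of $O$ and (3.11) give

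$$z(s)-\hat z(s)\to0\quad(s\to\infty),\qquad \langle g,x(s)\rangle>0. \tag{3.12}$$

Differentiating $G(\zeta^0(s))=\Lambda(s)$ gives $\langle(\zeta^0)'(s),z(s)-z^*\rangle=\Lambda'(s)<0$.

We now use the coupling to divide this decrease between the two variables. Let $\zeta=(\xi,\eta)=\zeta^0+\kappa\psi$, where $\kappa(0)=0$ and

$$\kappa'(s)=\frac{\frac12\Lambda'(s)-\langle(\xi^0)'(s),x(s)-a\rangle}{\langle g,x(s)\rangle}.$$

Then $\zeta$ is $C^1$ and $P\zeta(s)=z(s)$. Since $\langle\psi,z(s)-z^*\rangle=0$, we obtain

$$\langle\xi'(s),x(s)-a\rangle=\langle\eta'(s),y(s)\rangle=\tfrac12\Lambda'(s)<0,\qquad\langle\xi(s),e\rangle=\beta. \tag{3.13}$$

Linear independence also shows that

$$s\mapsto\xi(s)+\mathbb Rg\quad\text{and}\quad s\mapsto\eta(s)+\mathbb Rh\quad\text{are injective}. \tag{3.14}$$

**Step 4: an orbit that follows the curve.** For each integer $k\ge0$, apply Lemma 2.4 on $[k,k+2]$ with $\varepsilon=1/(k+1)$, once to $(\xi,x,a)$ and once to $(\eta,y,0)$. Let $\delta_k\le1/(k+1)$ work in both cases. Choose a continuous function $\nu>0$ with $\nu(s)\le\tau\delta_{\lfloor s\rfloor}^p$.

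By (2.3), the function

$$V(\chi):=\Delta(J^{-1}\chi,P\chi)=\Delta(J^{-1}\chi,z^*)-G(\chi)\qquad(\chi\in Z^*)$$

has derivative $J^{-1}\chi-P\chi$. It is therefore Lipschitz on bounded sets.

Starting with $s_1=0$ and $z_1=z(0)$, we construct $s_n,z_n$ such that

$$Jz_n\in\zeta(s_n)+\mathbb R\psi,\qquad V(Jz_n)=\Delta(z_n,z(s_n))<\nu(s_n). \tag{3.15}$$

Given these, put $k=\lfloor s_n\rfloor$ and $Jw_n=Jz_n-\gamma_nM^*j_n$. Lemma 2.2 with $u=z(s_n)$ gives

$$V(Jw_n)\le V(Jz_n)-\tfrac12\gamma_n|\langle\psi,z_n\rangle|^p. \tag{3.16}$$

In particular, $\|w_n-z(s_n)\|\le\delta_k$. Hence there is a constant $L_k$, depending only on $k$, with

$$V\big(Jw_n+\zeta(s_n+\varepsilon)-\zeta(s_n)\big)\le V(Jw_n)+L_k\varepsilon\qquad(0\le\varepsilon\le1).$$

Let $\varepsilon_n$ be the largest of the numbers $2^{-i}\delta_k\lambda_n$, $i=0,1,\dots$, that satisfies

$$V(Jw_n)+L_k\varepsilon_n<\nu(s_n+\varepsilon_n). \tag{3.17}$$

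It exists by continuity of $\nu$, and it is positive exactly when $\lambda_n>0$. Set

$$s_{n+1}=s_n+\varepsilon_n,\qquad Jz_{n+1}=Jw_n+\zeta(s_{n+1})-\zeta(s_n).$$

This preserves (3.15).

We claim that $s_n\to\infty$. Otherwise $\sum\varepsilon_n<\infty$, the integer $k$ is eventually constant, and for large $n$,

$$V(Jz_{n+1})\le V(Jz_n)-\tfrac12\gamma_n|\langle\psi,z_n\rangle|^p+L_k\varepsilon_n.$$

So $V(Jz_n)$ converges, and $\sum\gamma_n=\infty$ gives $\liminf|\langle\psi,z_n\rangle|=0$. The sequence $\{z_n\}$ is bounded, and the minimizing property of $\Pi_N$ gives

$$V(Jz_n)\le\Delta\big(z_n,\ z_n-\langle\psi,z_n\rangle(g_0,0)\big).$$

Hence $V(Jz_n)\to0$. Since $\nu(\lim s_n)>0$, there is $\varepsilon^*>0$ such that, for all large $n$, every number in $[0,\varepsilon^*]$ satisfies (3.17). Thus $\varepsilon_n\ge\min\{\delta_k\lambda_n,\varepsilon^*/2\}$ for large $n$. This contradicts $\sum\lambda_n=\infty$ and proves the claim.

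By (3.12), (3.15) and (3.16), both $z_n-\hat z(s_n)$ and $w_n-\hat z(s_n)$ tend to zero. Moreover, $s_{n+1}-s_n\to0$. Uniform continuity of $\hat x$ and (3.10) now show that both $a$ and $a'$ are weak cluster points of $\{x_n\}$.

**Step 5: the mappings.** Write $w_n=(u_n,v_n)$, and consider only the indices with $\lambda_n>0$. For these, define

$$J(u_n',v_n')=Jw_n+\lambda_n^{-1}\big(\zeta(s_{n+1})-\zeta(s_n)\big).$$

By the choice of $\delta_k$,

$$\Delta(u_n',a)<\Delta(u_n,a),\qquad\Delta(v_n',0)<\Delta(v_n,0),\qquad (u_n',v_n')-w_n\to0.$$

By (3.13), $\langle Ju_n'-Ju_n,e\rangle=0$. So $\Delta(u_n,w)-\Delta(u_n',w)$ has the same positive value for all $w\in L$.

The numbers $s_n$ under consideration are distinct. By (3.14), so are the $u_n$, and so are the $v_n$. Both sequences are bounded, the weak cluster points of $\{u_n\}$ lie in $L$, and $v_n\rightharpoonup0$.

Lemma 2.3 therefore provides left Bregman strongly nonexpansive mappings with

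$$Tu_n=u_n',\qquad Uv_n=v_n',\qquad F(T)=\widehat F(T)=L,\qquad F(U)=\widehat F(U)=\{0\}.$$

With $C=E_1$ and $Q=E_2$, the problem is admissible and $\Omega=L\times\{0\}$. The sequence of Step 4 satisfies (2.6), including at the indices with $\lambda_n=0$, where $z_{n+1}=w_n$. $\square$

We can now state the characterization.

**Theorem 3.3.** *Let $E_1,E_2$ be infinite-dimensional, $p$-uniformly convex and uniformly smooth, and let $E_3\ne\{0\}$ be a Banach space. Fix $\alpha_n\in[0,1]$ and a bounded sequence $\gamma_n\ge0$. The following are equivalent.*

**(a)** *For every admissible problem and every starting point, (1.3) converges weakly to a point of $\Omega$.*

**(b)** *$\sum\gamma_n=\infty$, $\sum(1-\alpha_n)=\infty$, and both $J^p_{E_1}$ and $J^p_{E_2}$ are weakly sequentially continuous.*

*Proof.* Theorem 3.1 shows that (b) implies (a). Assume (a). Take $C=E_1$, $Q=E_2$ and the starting point $(e,0)$, where $\|e\|=1$.

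First let $A=B=0$, $Tx=x/2$ and $U=I$. This problem is admissible, with $F(T)=\{0\}$, and

$$Jx_{n+1}=\big(1-(1-2^{1-p})\lambda_n\big)Jx_n.$$

If $\sum\lambda_n<\infty$, then $x_n$ has a nonzero limit, contrary to (a).

Next let $T=I$, $U=I$, $B=0$ and $Ax=\kappa\langle Je,x\rangle d$, where $\|d\|=1$. Choose $\kappa>0$ so small that (1.4) holds and $\kappa^p\sup\gamma_n<1$. By induction, $x_n$ is a positive multiple of $e$ and

$$Jx_{n+1}=(1-\kappa^p\gamma_n)Jx_n. \tag{3.18}$$

If $\sum\gamma_n<\infty$, then $Ax_n-By_n$ has a nonzero limit, again contrary to (a).

Thus (1.5) holds, and Theorem 3.2 shows that $J^p_{E_1}$ is weakly sequentially continuous. The scheme is symmetric in its two variables, so the same holds for $J^p_{E_2}$. $\square$

*Remark 3.4.* The proof of Theorem 3.2 needs both spaces to be infinite-dimensional. We make no claim that weak continuity is necessary when one of them is finite-dimensional.

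## 4. Application

We first identify the classical spaces in which the scheme always works. For $1<r\le p$, the spaces $\ell_r$ and $L_r[0,1]$ are $p$-uniformly convex and uniformly smooth. All of them satisfy the hypotheses printed in [2].

**Theorem 4.1.** *Let each of $E_1,E_2$ be $\ell_r$ or $L_r[0,1]$, where $1<r\le p$ may depend on the space. Let $E_3\neq\{0\}$ and assume (1.5). Then statement (a) of Theorem 3.3 holds if and only if either $E_1=E_2=\ell_p$, or $p=2$ and both spaces are Hilbert spaces.*

*Proof.* On $\ell_r$,

$$Jx=\|x\|^{p-r}\big(|x_i|^{r-1}\operatorname{sgn}x_i\big)_i.$$

If $r=p$, this mapping preserves boundedness and coordinatewise convergence, so it is weakly sequentially continuous. If $r\ne p$, then $e_1+e_k\rightharpoonup e_1$, whereas

$$J(e_1+e_k)\rightharpoonup2^{(p-r)/r}Je_1\ne Je_1.$$

Weak sequential continuity of $J$ passes to closed subspaces by restriction of functionals. The space $L_r[0,1]$ contains $\ell_r$ isometrically, using disjoint supports. It also contains $\ell_2$ isometrically, using independent Gaussian variables. Hence its duality mapping $J^p$ is weakly sequentially continuous only if $r=p=2$, in which case it is the identity; compare Opial [12]. Now apply Theorem 3.3. $\square$

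Taking $B=I$ gives a fixed point version of the split feasibility problem of Censor and Elfving [1]:

$$\text{find }x\in F(T)\text{ with }Ax\in F(U). \tag{4.1}$$

**Theorem 4.2.** *Let $J^p_{E_1},J^p_{E_2}$ be weakly sequentially continuous, and let $A:E_1\to E_2$ be bounded and linear. Let $T,U$ be left Bregman strongly nonexpansive self-mappings of closed convex sets $C,Q$, with $F(T)=\widehat F(T)$ and $F(U)=\widehat F(U)$. Suppose that (4.1) is solvable, $\gamma_n\to0$, and (1.5) holds. Then (1.3), with $E_3=E_2$ and $B=I$, converges weakly to $(x,Ax)$ for some solution $x$ of (4.1). If (1.6) also holds, then $\|Ax_n-y_n\|\to0$.*

*Proof.* Since $\gamma_n\to0$, condition (1.4) holds for every $A$. Apply Theorem 3.1. $\square$

For instance, $\gamma_n=1-\alpha_n=1/n$ meets all the parameter conditions and requires no knowledge of $\|A\|$ or $C_q$.

## 5. Examples

**Example 5.1 (the residual condition is sharp).** Let $E_1=E_2=E_3=\ell_p$. We show that $\|Ax_n-By_n\|\to0$ for every admissible problem and starting point only if $\sum\gamma_n=\infty$ and (1.6) holds. The first condition is necessary by (3.18). So suppose that $\sum\gamma_n=\infty$ and (1.6) fails.

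Write $\gamma(I)$ and $\lambda(I)$ for the sums over an interval $I$. Beyond any given index, there are intervals with $\gamma(I)$ arbitrarily small and $\lambda(I)$ arbitrarily large. Indeed, take an interval with $\gamma(I)\le1$ and very large $\lambda(I)$, and remove the unwanted initial indices. Divide the rest into many intervals with large $\lambda$-sum, and select the one with the least $\gamma$-sum.

Let $W$ be the projection onto the odd coordinates. Take $C=Q=\ell_p$, $A=\kappa W$, $B=0$, $U=I$ and $y_1=0$. Here $\kappa\in(0,1]$ is so small that (1.4) holds and $\kappa^p\sup\gamma_n<1$.

Choose a $C^1$ curve $\varphi:[1,\infty)\to\ell_q$ of unit vectors as follows. On $[k,k+\frac12]$ it equals $e_{2k}$. On $[k+\frac12,k+1]$ it passes from $e_{2k}$ through $e_{2k+1}$ to $e_{2k+2}$, within the span of these three vectors. Use shifted copies of the same curve for all $k$. Put

$$\xi(s)=(1+1/s)\varphi(s),\qquad x(s)=J^{-1}\xi(s).$$

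Then $x(s)\rightharpoonup0$ and $\langle\xi'(s),x(s)\rangle=\frac{d}{ds}\|\xi(s)\|^q/q<0$.

Apply Lemma 2.4 on $[k,k+1]$, in the coordinates $2k,2k+1,2k+2$, with $a=0$ and $\varepsilon=1/k$. This gives $\delta_k\le1/k$. Choose $\mu_k\in(0,2^{-k}]$ such that $\|\omega-\xi(s)\|\le\mu_k$ implies $\|J^{-1}\omega-x(s)\|\le\delta_k$. With $m_0=1$, choose intervals $I_k=[n_k,m_k)$ such that

$$n_k\ge m_{k-1},\qquad2\gamma(I_k)\le\mu_k,\qquad\delta_k\lambda(I_k)\ge1.$$

We can then choose numbers $s_n$ with $s_{m_{k-1}}=k$ and $s_{n_k}\le k+\frac12$ for all $k$, and with

$$s_{n+1}-s_n=\theta_n\lambda_n,\qquad0<\theta_n\le\delta_k\qquad(m_{k-1}\le n<m_k).$$

Define

$$Jx_1=\xi(1),\qquad Ju_n=Jx_n-\gamma_n\kappa^pWJx_n,\qquad Jx_{n+1}=Ju_n+\xi(s_{n+1})-\xi(s_n).$$

The middle equation is the first line of (1.3). The error $b_n=Jx_n-\xi(s_n)$ satisfies

$$b_1=0,\qquad b_{n+1}=Ju_n-\xi(s_n)=b_n-\gamma_n\kappa^pW\big(b_n+\xi(s_n)\big).$$

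It is supported on the coordinates $2k+1$, $k\ge1$. Coordinate $2k+1$ of $\xi(s_n)$ vanishes unless $n\in I_k$. So the same coordinate of $b_n$ has modulus at most $2\gamma(I_k)\le\mu_k$, and it tends to zero because $\sum\gamma_n=\infty$. By dominated convergence, $\|b_n\|\to0$. It follows that $x_n\rightharpoonup0$ and $u_n\rightharpoonup0$. Since $s_{n+1}-s_n\to0$, we also get

$$\limsup_n\|Ax_n-By_n\|=\kappa>0.$$

It remains to define $T$. For $\lambda_n>0$, put $Ju_n'=Ju_n+\lambda_n^{-1}(\xi(s_{n+1})-\xi(s_n))$. For $m_{k-1}\le n<m_k$, this changes only the coordinates $2k,2k+1,2k+2$. Since $J$ acts coordinatewise, Lemma 2.4 gives $\|u_n'\|<\|u_n\|$ and $\|u_n'-u_n\|\le1/k$.

Thus $\|u_{n+1}\|\le\|x_{n+1}\|\le\|u_n\|$, and the last inequality is strict when $\lambda_n>0$. The points $u_n$ with $\lambda_n>0$ are therefore distinct. Lemma 2.3 with $L=\{0\}$ supplies a mapping $T$ for which the problem is admissible and (1.3) generates this sequence.

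**Example 5.2 (the role of the coupling).** Let $E_1=E_2=H$ be an infinite-dimensional Hilbert space, let $p>2$, and assume (1.5). Here $Jx=\|x\|^{p-2}x$ is not weakly sequentially continuous. By Theorem 3.2, one scalar equation can destroy weak convergence. We check that every admissible problem with $A=B=0$ nevertheless gives a weakly convergent sequence.

The $\gamma_n$ now play no role, so we may take $\gamma_n=\lambda_n$. By (3.6), all weak cluster points of $\{x_n\}$ lie in $F(T)$. Since the variables are uncoupled, $\Delta(x_n,w)$ is nonincreasing for each $w\in F(T)$.

Let $b_1,b_2$ be weak limits of subsequences along which $\|x_n\|$ tends to $R_1,R_2$, respectively. In the Hilbert space $H\oplus_2\mathbb R$, put

$$\hat b_i=(b_i,h_i),\qquad h_i=(R_i^2-\|b_i\|^2)^{1/2},\qquad\sigma_i=R_i^{p-2}h_i.$$

For $w\in F(T)$, both $\Delta(\hat b_1,(w,0))$ and $\Delta(\hat b_2,(w,0))$ equal $\lim\Delta(x_n,w)$. Taking $w=b_1$ and $w=b_2$ gives

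$$\Delta(\hat b_2,\hat b_1)=(\sigma_1-\sigma_2)h_1,\qquad\Delta(\hat b_1,\hat b_2)=(\sigma_2-\sigma_1)h_2.$$

One of the right-hand sides is nonpositive, so $b_1=b_2$. The same argument applies to $\{y_n\}$.

## References

[1] Y. Censor, T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, **8** (1994), 221–239.

[2] H. Che, M. Li, J. Tan, *A simultaneous Bregman projection methods for solving mixed split equality problems and fixed point problems in p-uniformly convex and uniformly smooth Banach spaces*, J. Nonlinear Sci. Appl., **10** (2017), doi:10.22436/jnsa.010.08.38.

[3] I. Cioranescu, *Geometry of Banach spaces, duality mappings and nonlinear problems*, Kluwer, Dordrecht, (1990).

[4] J. Dye, T. Kuczumow, P.-K. Lin, S. Reich, *Convergence of unrestricted products of nonexpansive mappings in spaces with the Opial property*, Nonlinear Anal., **26** (1996), 767–773.

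[5] J. Dye, S. Reich, *Unrestricted iterations of nonexpansive mappings in Hilbert space*, Nonlinear Anal., **18** (1992), 199–207.

[6] A. Genel, J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math., **22** (1975), 81–86.

[7] E. C. Godwin, O. T. Mewomo, T. O. Alakoya, *A strongly convergent algorithm for solving multiple set split equality equilibrium and fixed point problems in Banach spaces*, Proc. Edinb. Math. Soc., **66** (2023).

[8] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., **57** (2004), 35–61.

[9] V. Martín-Márquez, S. Reich, S. Sabach, *Bregman strongly nonexpansive operators in reflexive Banach spaces*, J. Math. Anal. Appl., **400** (2013), 597–614.

[10] A. Moudafi, *A relaxed alternating CQ-algorithm for convex feasibility problems*, Nonlinear Anal., **79** (2013), 117–121.

[11] A. Moudafi, E. Al-Shemas, *Simultaneous iterative methods for split equality problem*, Trans. Math. Program. Appl., **1** (2013), 1–11.

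[12] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73** (1967), 591–597.

[13] R. Promkam, P. Sunthrayuth, S. Kesornprom, E. Tanprayoon, *New inertial self-adaptive algorithms for the split common null-point problem: application to data classifications*, J. Inequal. Appl., (2023), doi:10.1186/s13660-023-03049-2.

[14] S. Reich, *A weak convergence theorem for the alternating method with Bregman distances*, Lecture Notes in Pure and Appl. Math., **178**, Dekker, New York, (1996), 313–318.

[15] F. Schöpfer, T. Schuster, A. K. Louis, *An iterative regularization method for the solution of the split feasibility problem in Banach spaces*, Inverse Problems, **24** (2008), 055008.

[16] H. K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal., **16** (1991), 1127–1138.

[17] H. Yu, F. Wang, *Alternating iterative algorithms for the split equality problem without prior knowledge of operator norms*, J. Inequal. Appl., **2020** (2020), Article 214.
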